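# A SHORT PROOF OF THE ITERATION BOUNDS FOR LINEAR SEMIDEFINITE PROGRAMMING BASED ON A DOUBLE-BARRIER KERNEL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounibane, Guemmaz and Djeffal stated iteration bounds for the primal-dual method generated by the kernel function $\psi(t)=(p+2)t^2-(p+3)t-\log t+t^{-p}$, $p\ge2$, started at a strictly feasible point near the central path. We give a short, self-contained proof, which compares a Nesterov–Todd step with a scalar gradient step on each eigenvalue. Their algorithm leaves the step size open. For an explicit choice, we obtain their bound on the inner iterations with a smaller constant. For the usual large- and small-update parameters, we obtain the totals $O\big(\sqrt p\,n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\big)$ and $O\big(\sqrt{pn}\log\frac n\varepsilon\big)$, uniformly in $p$. For their default step size, the proof gives these orders for each fixed $p$, and an example shows that uniformity in $p$ then fails.

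**Keywords:** semidefinite programming; primal-dual interior-point methods; kernel function; iteration bound.

**2010 AMS Subject Classification:** 90C22, 90C51.

## 1. Introduction

We consider the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ 1\le i\le m,\ X\succeq0\}$$

and its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are real, symmetric and of order $n$, the $A_i$ are linearly independent, and $C\bullet X=\operatorname{tr}(CX)$.

Peng, Roos and Terlaky [2,3] used self-regular barriers to obtain large-update interior-point methods with $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. Bai, El Ghami and Roos [4] simplified the analysis for linear optimization by means of eligible kernel functions, and this approach was carried over to SDO in [5,6]. It rests on exponential convexity of the matrix barrier, on second derivatives of matrix functions, and on the inverse functions of $\psi$ and $-\psi'/2$.

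Bounibane, Guemmaz and Djeffal [1] apply that scheme, quoting eight of its results, to

$$\psi(t)=(p+2)t^2-(p+3)t-\log t+\frac1{t^p},\qquad p\ge2. \tag{1}$$

Put $\gamma=\frac{p+2}{2(p+1)}$. For a threshold $\tau\ge1$ and an update parameter $\theta\in(0,1)$, their main result [1, Lemma 4.12] bounds the number of inner iterations in an outer iteration by

$$\Big\lceil 50(p+1)^\gamma\min\{\bar\Psi_0,\tilde\Psi_0\}^\gamma\Big\rceil, \tag{2}$$

where

$$\bar\Psi_0=\frac{\tau+n(p+2)\theta+2\theta\sqrt{n(p+2)\tau}}{1-\theta},\qquad \tilde\Psi_0=\frac{p^2+3p+5}{2(1-\theta)}\Big(\sqrt{\frac{\tau}{p+2}}+\theta\sqrt n\Big)^2 .$$

For large and small updates, respectively, they state the totals

$$O\Big((p+1)^\gamma n^\gamma\log\frac n\varepsilon\Big)\quad\text{and}\quad O\Big((p+1)^\gamma\sqrt n\log\frac n\varepsilon\Big). \tag{3}$$

We prove (2) in Theorem 4.3 from four short lemmas, using none of the three tools above. The main one, Lemma 4.1, needs only Schur triangularization and Jensen's inequality. For fixed $p$, (3) follows at once. It does not follow uniformly in $p$, since $\bar\Psi_0$ and $\tilde\Psi_0$ grow with $p$. Theorem 4.5 proves this stronger reading too, by one further counting argument.

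Both theorems use the step size (11), which is longer than the default step of [1]. A change is necessary, because (2) is false for the default step when $p$ is large. Section 4.4 shows this, and proves (3) for the default step and each fixed $p$.

Several ingredients are classical. Discarding the skew-symmetric part of the product of the new iterates is standard in SDO; see [7,8]. Our use of a Schur basis is the usual proof of Fan's majorization theorem for real parts of eigenvalues [9, Chapter III]. Convexity of $\psi(\sqrt t)$ is one of the conditions of [4]. We also use the descent estimate for the gradient method, and the telescoping of a power of the barrier as in [3, Proposition 1.3.2]. Our contribution is to combine these into a replacement for the scheme of [4–6], and to obtain the uniform count.

Section 2 recalls the algorithm, Section 3 contains the scalar estimates, and Section 4 proves the bounds. Throughout, $E$ is the identity matrix, $\|\cdot\|$ is the Frobenius or Euclidean norm, and $q=p+2$. Note that $4\le q\le2p$ and $\frac12<\gamma\le\frac23$.

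## 2. Preliminaries

### 2.1. The central path and the NT search direction

The central path consists of the strictly feasible triples $(X,y,S)$ with $XS=\mu E$, $\mu>0$. For any strictly feasible triple and any $\mu>0$, the Nesterov–Todd (NT) scaling [10] is

$$D=\big[X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big]^{1/2},\qquad V=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD .$$

Thus $V\succ0$, and $V^2$ is similar to $XS/\mu$. Scalar functions act on $V$ through its eigenvalues, and the barrier function is $\Psi(V)=\operatorname{tr}\psi(V)$.

Write $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$. The search direction is defined by

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_iA_i+\Delta S=0,\qquad D_X+D_S=-\psi'(V). \tag{4}$$

So $D_S$ and $D_X$ are the projections of $-\psi'(V)$ onto the span of the $DA_iD$ and onto its orthogonal complement. In particular, $D_X\bullet D_S=0$.

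**Algorithm 1.** The input is $\tau\ge1$, $\theta\in(0,1)$, $\varepsilon\in(0,n)$, and a strictly feasible $(X^0,y^0,S^0)$ with $\Psi(V)\le\tau$ at $\mu=1$. While $n\mu\ge\varepsilon$, perform the following *outer iteration*.

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Psi(V)\ge\tau$, perform an *inner iteration*: solve (4), choose a step size $\alpha$, and add $\alpha(\Delta X,\Delta y,\Delta S)$ to $(X,y,S)$.

We use the abbreviations

$$\Psi=\Psi(V),\quad \sigma=\|\psi'(V)\|,\quad \ell=\lambda_{\min}(V),\quad r=\min\{1,\ell\},\quad u=\max\{1,\lambda_{\max}(V)\}.$$

A subscript $+$ marks a value after an inner iteration.

## 3. Properties of the Kernel and Barrier Functions

From (1) we get

$$\psi(t)=q(t-1)^2+(t-1-\log t)+\big(t^{-p}-1+p(t-1)\big), \tag{5}$$

$$\psi'(t)=2q(t-1)+(1-t^{-1})+p(1-t^{-p-1})=t\,\big(2q-g(t)\big), \tag{6}$$

$$\psi''(t)=2q+t^{-2}+p(p+1)t^{-q}, \tag{7}$$

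where $g(t)=(p+3)t^{-1}+t^{-2}+pt^{-q}$. The three terms in (5) are nonnegative, $\psi(1)=\psi'(1)=0$, and $\psi''(1)=p^2+3p+5\le q^2$. The functions $g$ and $\psi''$ decrease, while $t^qg(t)$ and $t^q\psi''(t)$ increase.

For $t\ge1$, let $k(t)=\psi'(t)/(t-1)$ be the mean of $\psi''$ on $[1,t]$, with $k(1)=\psi''(1)$. Then $k$ decreases and $2q\le\psi''(t)\le k(t)\le q^2$. Since $(1+1/p)^{p+1}\ge2$, formula (6) gives

$$\psi'(t)\ge q/2\qquad\text{for }t\ge1+1/p. \tag{8}$$

**Lemma 3.1.** *If $\Psi\ge1$, then*

$$\sigma^2\ge k(u)\Psi,\qquad r^{-p-1}\le4\sigma/q,\qquad r\psi''(r)\le3q\sigma .$$

*Proof.* Let $0<t\le u$. As $\psi''$ decreases, $|\psi'(t)|\ge k(u)|t-1|$. By convexity, $\psi(t)\le(t-1)\psi'(t)\le\psi'(t)^2/k(u)$. Summing over the eigenvalues proves the first inequality.

Next, $\sigma\ge q/2$. This follows from (8) if $u\ge1+1/p$, and otherwise from $\sigma^2\ge k(1+1/p)\ge pq/2\ge q^2/4$. Since $r$ is $1$ or an eigenvalue of $V$,

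$$\sigma\ge-\psi'(r)\ge(r^{-1}-1)+p(r^{-p-1}-1).$$

Hence $r^{-p-1}\le1+\sigma/p\le4\sigma/q$ and, by (7), $r\psi''(r)\le\psi''(1)+(p+1)\sigma\le3q\sigma$. □

An update of $\mu$ multiplies $V$ by $\beta=(1-\theta)^{-1/2}$.

**Lemma 3.2.** *If $\Psi(V)\le\tau$, then*

$$\Psi(\beta V)\le\Psi_0:=\Big(\beta\sqrt\tau+\sqrt{n\psi(\beta)}\Big)^2\le\min\{2\bar\Psi_0,\tilde\Psi_0\}.$$

*Proof.* Taylor's formula gives $\psi(t)=(t-1)^2\omega(t)$, where $\omega(t)=\int_0^1(1-x)\psi''(1+x(t-1))\,dx$ decreases. For $t\ge1$ it follows that

$$\sqrt{\psi(\beta t)}=\big(\beta(t-1)+(\beta-1)\big)\sqrt{\omega(\beta t)}\le\beta\sqrt{\psi(t)}+\sqrt{\psi(\beta)} .$$

The same bound holds for $t<1$, because $\psi$ is convex and $t\le\beta t\le\beta$. The triangle inequality in $\mathbb R^n$ now gives $\Psi(\beta V)\le\Psi_0$.

From $\psi'(t)\le2qt$, $\omega(\beta)\le\frac12\psi''(1)$ and $\beta-1\le\beta\theta$, we obtain

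$$\psi(\beta)\le\beta^2\min\big\{q\theta,\ \tfrac12\psi''(1)\theta^2\big\}. \tag{9}$$

The first bound gives $\Psi_0\le2\beta^2(\tau+nq\theta)\le2\bar\Psi_0$. The second gives $\Psi_0\le\tilde\Psi_0$, since $\psi''(1)\ge2q$. □

## 4. Analysis of the Algorithm

Write the step size as $\alpha=2s$, with $s>0$, and put

$$T(t)=t-s\psi'(t),\qquad M=T(V).$$

Thus $M$ results from one gradient step on each eigenvalue of $V$. The next lemma compares $V_+$ with $M$.

**Lemma 4.1.** *Suppose that $\lambda_{\min}(M)>s\sigma$, and let $w=\sqrt{\lambda_{\min}(M)^2-s^2\sigma^2}$. Then the new iterate is strictly feasible, the eigenvalues of $V_+$ lie in $[w,\lambda_{\max}(M)]$, and*

$$\Psi_+\le\Psi(M)+s^2\sigma^2\big(\tfrac12g(w)-q\big). \tag{10}$$

*Proof.* Let $N=s(D_X-D_S)$. Orthogonality gives $\|N\|=s\sigma$, and by (4),

$$V+\alpha D_X=M+N,\qquad V+\alpha D_S=M-N.$$

Both matrices are positive definite, so the new iterate is strictly feasible. Their product is similar to $X_+S_+/\mu$, and hence to $V_+^2$. As its eigenvalues are real, it is triangular in some real orthonormal basis $z_1,\dots,z_n$. The eigenvalues $w_i$ of $V_+$ therefore satisfy

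$$w_i^2=z_i^T(M+N)(M-N)z_i=\|Mz_i\|^2-\|Nz_i\|^2 .$$

This shows that $w\le w_i\le\lambda_{\max}(M)$.

The function $h(x)=\psi(\sqrt x)$ is convex, because $h'(x)=q-\frac12g(\sqrt x)$ increases. So

$$\psi(w_i)\le h(\|Mz_i\|^2)-h'(w_i^2)\|Nz_i\|^2\le z_i^T\psi(M)z_i-h'(w^2)\|Nz_i\|^2,$$

where $h(z_i^TM^2z_i)\le z_i^Th(M^2)z_i$ is Jensen's inequality in an eigenbasis of $M$. Summing over $i$ proves (10). □

### 4.1. Choice of the step size

We limit $s$ so that no eigenvalue crosses $1$ under $T$ and the last term of (10) is small. Our step size is

$$\alpha=2\bar s,\qquad \bar s=\min\Big\{\frac1H,\ \frac{r}{2\sqrt q\,\sigma}\Big\},\qquad H=\begin{cases}\psi''(\ell),&\ell\le1,\\ k(\ell),&\ell>1.\end{cases} \tag{11}$$

In both cases, $2q\le\psi''(\ell)\le H\le\psi''(r)$.

### 4.2. Decrease of the barrier in an inner iteration

**Lemma 4.2.** *If $0<s\le\bar s$, then the new iterate is strictly feasible and*

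$$\Psi_+\le\Psi-\tfrac14s\sigma^2 .$$

*Proof.* On $[\ell,\infty)$ we have $s\psi''\le1$, so $T$ increases there. Also $T(\ell)\ge r$, by the choice of $H$. We claim that

$$\psi(T(t))\le\psi(t)-\tfrac12s\psi'(t)^2\qquad(t\ge\ell).$$

If $\ell\le1$, this follows from Taylor's formula, since $t$ and $T(t)$ lie in $[\ell,\infty)$. If $\ell>1$, then $\psi'$ is concave and nonnegative on $[T(t),t]$, so its integral there is at least $\frac12(t-T(t))\psi'(t)$. This proves the claim, and hence $\Psi(M)\le\Psi-\frac12s\sigma^2$.

Put $\rho=(1-\frac1{4q})^{1/2}$. Bernoulli's inequality gives $\rho^q\ge\frac78$. As $\lambda_{\min}(M)=T(\ell)\ge r\ge2\sqrt q\,s\sigma$, Lemma 4.1 applies, with

$$\ell_+\ge w\ge\rho\,T(\ell)\ge\rho r. \tag{12}$$

By (6), $g(w)\le\rho^{-q}g(r)\le\frac87(2q+\sigma/r)$. Since $sq\le\frac12$ and $s\sigma/r\le\frac14$,

$$s\big(\tfrac12g(w)-q\big)\le\frac{sq}7+\frac{4s\sigma}{7r}\le\frac3{14}<\frac14 .$$

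Substituting in (10) finishes the proof. □

**Theorem 4.3.** *Let $p\ge2$. Algorithm 1 with the step size (11) stops after at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations. The number $L$ of inner iterations in each of them satisfies*

$$L\le24\,q^{1-\gamma}\Psi_0^\gamma\le40\,(p+1)^\gamma\min\{\bar\Psi_0,\tilde\Psi_0\}^\gamma .$$

*Proof.* The outer count follows from $1-\theta<e^{-\theta}$. In an inner iteration, Lemma 3.1 gives

$$r\sigma\ge\frac q4\Big(\frac{4\sigma}q\Big)^{\frac p{p+1}}\ge\frac q4\Big(\frac{16k(u)\Psi}{q^2}\Big)^{1-\gamma}.$$

By concavity of $x^\gamma$ and Lemma 4.2,

$$\Psi^\gamma-\Psi_+^\gamma\ge\frac\gamma4\Psi^{\gamma-1}\bar s\sigma^2\ge\frac{\gamma q}{16}\cdot\frac{\bar s\sigma}{r}\Big(\frac{16k(u)}{q^2}\Big)^{1-\gamma}. \tag{13}$$

We have $k(u)\ge2q$, and the last inequality of Lemma 3.1 gives $\bar s\sigma/r\ge1/(3q)$. Also $\gamma\,32^{1-\gamma}\ge2$, since this expression decreases on $[\frac12,\frac23]$ and exceeds $2$ at $\frac23$. So each step lowers $\Psi^\gamma$ by at least $q^{\gamma-1}/24$, starting from at most $\Psi_0^\gamma$. This proves the first bound.

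The second follows from Lemma 3.2, from $24\cdot2^{2/3}<40$, and from $q^p\le e(p+1)^p\le(p+1)^{p+2}$. □

This proves (2). Multiplying the two counts gives (3) for each fixed $p$.

### 4.3. Iteration bounds that are uniform in $p$

Estimate (13) is better when the second term attains the minimum in (11). We control the remaining steps through the ratio $\kappa=u/\ell\ge1$.

**Lemma 4.4.** *Let $\bar u=\beta(1+2\tau/p)$. In the setting of Theorem 4.3, with an absolute implied constant,*

$$L=O\Big(\sqrt p\,\big(\Psi_0/k(\bar u)\big)^\gamma+\log\Psi_0+\sqrt{p\tau}\Big).$$

*Proof.* By (5), $\psi(t)\ge p(t-1)-1$ and $\psi(t)\ge p\log^2t$. For the latter, use the first term if $t\ge1$. If $t=e^{-x}<1$, the third term is at least $e^{px}-1-px\ge px^2$. An update of $\mu$ does not increase $\kappa$, so the inner loop starts with

$$u\le\bar u,\qquad \log\kappa\le2\sqrt{\tau/p}.$$

By Lemma 4.1 and $T(u)\ge1$, we have $u_+\le T(u)\le u$. Hence $u\le\bar u$ throughout. By (6), $T(t)/t$ decreases. With (12) and $\rho^{-q}\le\frac87\le e^{1/7}$, this gives

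$$\kappa_+\le e^{1/(7q)}\,\frac{T(u)}{T(\ell)}\le e^{1/(7q)}\kappa. \tag{14}$$

Put $c=\ell/(1-1/q)$. Since $t^q\psi''(t)$ increases and $(1-1/q)^q\ge(3/4)^4>\frac27$,

$$\psi''(t)\ge\tfrac27\psi''(\ell)\qquad(\ell\le t\le c). \tag{15}$$

We count four kinds of steps.

(a) *$\bar s=r/(2\sqrt q\,\sigma)$.* Use (13), together with $k(\bar u)\le q^2$, $1-\gamma\le\gamma$ and $q^{2\gamma}\le2q$. The step lowers $\Psi^\gamma$ by at least

$$\frac{\sqrt q}{64}\Big(\frac{k(\bar u)}{q^2}\Big)^{\gamma}\ge\frac{k(\bar u)^\gamma}{128\sqrt q}.$$

There are at most $128\sqrt q\,(\Psi_0/k(\bar u))^\gamma$ such steps. In the other cases, $\bar s=1/H$.

(b) *$\ell>1$.* Here $T(\ell)=1$. In any step, $\ell_+>1$ implies $M-N\succ(M+N)^{-1}$. Then $2M\succ(M+N)+(M+N)^{-1}\succeq2E$, so $T(\ell)>1$. Thus a step of kind (b) gives $\ell_+\le1$. This persists in the inner loop, since $\ell\le1$ implies $T(\ell)\le1$. There is at most one such step.

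(c) *$\ell\le1$ and $u\le c$.* By (15), $\bar s\,k(u)\ge\frac27$. Lemmas 3.1 and 4.2 give $\Psi_+\le\frac{13}{14}\Psi$. There are at most $1+14\log\Psi_0$ such steps.

(d) *$\ell\le1$ and $u>c$.* By (15), $T(c)\le T(\ell)+\frac57(c-\ell)$. As $T(\ell)\ge\ell$,

$$\frac{T(u)}{T(\ell)}\le\frac uc\cdot\frac{T(c)}{T(\ell)}\le\frac uc\Big(\frac27+\frac{5c}{7\ell}\Big)=\kappa\Big(1-\frac2{7q}\Big).$$

By (14), the nonnegative quantity $7q\log\kappa$ falls by at least $1$ in a step of kind (d), and rises by at most $1$ in any other step. It starts at no more than $28\sqrt{p\tau}$. So the number of steps of kind (d) exceeds the number of all other steps by at most $28\sqrt{p\tau}$. □

**Theorem 4.5.** *Let $p\ge2$ and $\varepsilon\le n/2$, and let $\theta$ be bounded away from $1$. The total number of inner iterations of Algorithm 1 with the step size (11) is*

- *$O\big(\sqrt p\,n^{\gamma}\log\frac n\varepsilon\big)$ for large updates, that is, for $\tau=O(n)$ and $\theta=\Theta(1)$;*
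- *$O\big(\sqrt{pn}\,\log\frac n\varepsilon\big)$ for small updates, that is, for $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$.*

*The implied constants depend only on those in the assumptions on $\tau$ and $\theta$.*

*Proof.* We have $\beta=O(1)$, so (9) gives $\Psi_0=O(\tau+n\min\{p\theta,p^2\theta^2\})$.

For large updates, $\Psi_0=O(pn)$ and $k(\bar u)\ge2q$. Lemma 4.4 gives $L=O(\sqrt p\,n^\gamma)$.

For small updates, (8) gives $1/k(\bar u)\le2(\bar u-1)/q=O(\theta/p+1/p^2)$. Hence $\Psi_0/k(\bar u)=O(1+n\theta^2)=O(1)$. Also $\Psi_0=O(p^2)$, so Lemma 4.4 gives $L=O(\sqrt p)$.

It remains to multiply by the number of outer iterations. □

**Remark 1.** Since $\frac12<\gamma<\frac{p+1}{2p}$, Theorem 4.5 implies (3). It also implies the version with exponent $\frac{p+1}{2p}$ in the abstract of [1], under that paper's normalization $\operatorname{tr}(X^0S^0)=n$.

**Remark 2.** For $p=2$ the bounds are $O(n^{2/3}\log\frac n\varepsilon)$ and $O(\sqrt n\log\frac n\varepsilon)$. For $p=\log n\ge2$, the large-update bound is $O(\sqrt{n\log n}\,\log\frac n\varepsilon)$. This is smaller than the bound of [2] by a factor $\sqrt{\log n}$. The order $\sqrt n\log\frac n\varepsilon$ is known for a different, wide-neighborhood algorithm [8]. For linear optimization, another kernel is proposed in [11] to bridge the gap between large and small updates.

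### 4.4. The default step size of [1]

Let $\delta=\sigma/2$ and $c_p=25p^2+27p+29$. The default step of [1] is $\tilde\alpha=\delta^{-2\gamma}/c_p$. Lemma 3.1 gives $r^{-p-1}\le2\delta$ and $\delta^2\ge\Psi$. So for $s=\tilde\alpha/2$,

$$s\sigma=\frac{\delta^{-1/(p+1)}}{c_p}\le\frac{2r}{c_p}\le\frac r{3q}\le\bar s\sigma .$$

Lemma 4.2 therefore applies and gives $\Psi-\Psi_+\ge\Psi^{1-\gamma}/(2c_p)$. As in (13), we get $L\le4c_p\Psi_0^\gamma$. Thus (3) holds for this step size too, with constants that depend on $p$. That dependence cannot be removed.

**Example 4.6.** Take $n=m=1$, $A_1=b_1=C=X^0=S^0=1$, $y^0=0$, $\tau=1$, $\theta=\frac34$ and $\varepsilon=\frac12$. Then $D_X=0$, and the first update gives $V=2$. While $V\ge\frac32$, we have $\Psi\ge q/4\ge1$ and $\delta\ge1$. The inner loop therefore continues, and

$$V_+=\sqrt{V(V-\tilde\alpha\sigma)}\ge V-\tilde\alpha\sigma\ge V-2/c_p .$$

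So the default step needs at least $c_p/4>6p^2$ inner iterations, whereas (2) is $O(p)$ here. The discrepancy comes from the last inequality in the proof of [1, Lemma 4.10], where a factor $p+1$ is lost.

## 5. Conclusion

Up to the error term in (10), an NT step lowers the barrier at least as much as a gradient step on the eigenvalues of $V$. This reduces the analysis of the kernel (1) to calculus in one variable. With the step size (11), it proves the explicit bound of [1] and, for the usual parameter choices, both stated orders uniformly in $p$. The proof of Lemma 4.1 uses only the convexity of $\psi(\sqrt t)$, so it may also shorten the analysis of other kernels.
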